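# Post Hoc Significance Tests for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient statistic of Horel and Giesecke measures the influence of a feature over a region of the feature space. We ask how small an influence can be detected when the region is chosen after the data have been seen. For a Sobolev regression function and any weight measure, the answer is, up to constants, the minimax error of estimating the partial derivative. A single least squares network attains it. If regions are unions of $L$ grid cells and $L$ is not too large, the freedom to choose divides the effective sample size by $\sqrt{L/\log(eL)}$. Under Hölder smoothness, post hoc testing remains easier than estimation, by a factor $\log n$ in sample size. The lower bounds rest on a coupling of two posterior draws with disjoint active regions.

## 1. Introduction

A fitted neural network is usually inspected before it is tested. An analyst plots its gradient, notices that lot size seems to matter in certain neighborhoods, and asks whether the effect is significant there. Horel and Giesecke (2020) proposed a statistic suited to such questions: the squared partial derivative of the network, integrated against a weight measure. The user selects the measure and may concentrate it on a subset of the feature space. Their theory treats this selection as fixed in advance.

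This paper determines what it costs to make the selection afterwards. We require that, with high probability, no region on which the variable is irrelevant be declared significant. We then find the smallest influence that can be detected under this requirement. With uniform weights, $d$ features and Sobolev smoothness $s$, the detection boundary moves from the known rate $n^{-4(s-1)/(4s+d)}$ to $n^{-2(s-1)/(2s+d)}$. For the values $d=8$ and $s=6$ of Horel and Giesecke's simulation, this is a move from $n^{-5/8}$ to $n^{-1/2}$.

The answer has several features. First, the post hoc boundary equals the estimation rate for every weight measure, however singular, with constants that do not depend on the measure. Second, the gradient statistic of one fitted network is optimal, with one critical value for all regions. Third, we obtain the exact order of the cost when regions are assembled from $L$ grid cells. It is smaller by $\sqrt{\log L}$ than a union bound over the $2^L$ regions suggests. Finally, the equality with estimation depends on the function class. It fails by a logarithmic factor when the derivatives of order $s$ are bounded rather than square integrable.

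After a review of the literature, Section 2 formulates the problem and Section 3 states the results. Section 4 constructs the tests that achieve the logarithmic gains, and Section 5 concludes. All proofs are in the appendix.

### 1.1 Related Literature

Significance tests based on derivatives include those of Racine (1997) for kernel regression, and of Horel and Giesecke (2020) and Fan, Wang and Zhao (2024) for networks. Liu et al. (2024) apply a Bayesian gradient test to subsets of the feature space. For a single hypothesis, the minimax theory goes back to Ingster (1993). Comminges and Dalalyan (2013) obtain the rate $n^{-4(s-1)/(4s+d)}$, with its exact constant, for testing that a partial derivative vanishes under a uniform design. That rate is the case $L=1$ of Theorem 3.

Inference that survives arbitrary selection goes back to Scheffé (1953), whose argument we use to turn an estimator into a simultaneous test. Later methods include those of Perone Pacifico et al. (2004), Goeman and Solari (2011), and Blanchard, Neuvial and Roquain (2020). Goeman, Hemerik and Solari (2021) show that only closed testing procedures are admissible for simultaneous bounds on false discovery proportions. Dümbgen and Spokoiny (2001), Proksch, Werner and Munk (2018), and Bontemps, Bachoc and Neuvial (2025) treat structured families such as intervals, rectangles and dictionaries. We know of no minimax separation rate for all regions, or for all unions of grid cells, in a smoothness model.

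Several of our tools are borrowed. The adaptive partition is due to Birman and Solomyak (1967), and the network approximation to Mhaskar (1996). Reweighted least squares is standard under covariate shift; see Ma, Pathak and Wainwright (2023) and Hou and Xia (2026). The tests of Section 4 average e-values, as in Vovk and Wang (2021). Related logarithmic gains occur in the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999) and in sparsity testing (Carpentier and Verzelen, 2019). Our lower bounds use Ingster's random sign priors, the Gibbs variational inequality, and the exchangeability of a posterior draw with the truth. The additional ingredients are the disjoint coupling of Lemma 6 and a prior built from staircase functions.

## 2. Model, Hypotheses, and Detection Boundary

We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=f_0(X)+\epsilon,$$
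where $\epsilon\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. The law $P$ of $X$ has a density on $\mathcal X=[0,1)^d$ that lies between two positive constants. Fix an integer $s>d/2+1$, and put
$$\|f\|_A^2=\sum_{|\nu|\le s}\int_A(\nabla^\nu f)^2\,dx,\qquad \|f\|=\|f\|_{\mathcal X},\qquad \Theta=\{f\in C^1\cap H^s:\|f\|\le B\}.$$
The smallest admissible value, $s=\lfloor d/2\rfloor+2$, gives the class of Horel and Giesecke up to an equivalent norm.

Fix a variable $j$ and a Borel probability measure $\mu$ on $\mathcal X$. The influence of the variable on a region $S$, and the associated hypothesis, are
$$\lambda(f;S)=\int_S(\partial_jf)^2\,d\mu,\qquad H_S:\ \lambda(f_0;S)=0.$$

Let $\mathcal S$ be a family of regions and $\mathcal F$ a class of functions. A *procedure* assigns a test $\varphi_S\in\{0,1\}$ to each $S\in\mathcal S$. It is *valid* if, for every $f\in\mathcal F$, there is an event of $\mathbb P_f$-probability at least $1-\alpha$ on which no true hypothesis is rejected. The chance of a false rejection is then at most $\alpha$, however the region is selected.

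Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *detection boundary* $\rho_n(\mathcal F,\mathcal S)$ is the infimum of those $\rho>0$ for which some valid procedure satisfies
$$\mathbb P_f(\varphi_S=1)\ge1-\beta\quad\text{for all } f\in\mathcal F,\ S\in\mathcal S\text{ with }\lambda(f;S)\ge\rho.\tag{1}$$
The boundary increases with $\mathcal S$. Power is demanded for only one region at a time, so a procedure is not required to locate the signal or to estimate it.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $d,s,B,\sigma,\alpha,\beta$ and the bounds on the density. These quantities are treated as known. All statements hold for $n$ larger than such a constant.

## 3. Asymptotic Analysis

### 3.1 The Neural Network Estimator

Write $h_Q$ for the side of a half-open dyadic cube $Q\subset\mathcal X$, and let $\kappa=2s-d-2>0$. Call $Q$ *$t$-heavy* if $\mu(Q)h_Q^\kappa>t$. Define
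$$N_\mu(t)=\sum_{Q\ t\text{-heavy}}h_Q^{-2s},\qquad t_n=t_n(\mu)=\inf\{t>0:N_\mu(t)\le n\}.$$
For each $t>0$ there are finitely many heavy cubes, and the parent of a heavy cube is heavy. The function $N_\mu$ is nonincreasing and right-continuous, vanishes at $1$, and is unbounded near $0$. Hence
$$N_\mu(t_n)\le n<N_\mu(t_n/2).\tag{2}$$

Suppose, for example, that balls of radius $r\le1$ centered on the support of $\mu$ have mass of order $r^\gamma$. Counting cubes shows that $N_\mu(t)$ has order $t^{-(2s+\gamma)/(\kappa+\gamma)}$, so $t_n$ has order $n^{-(\kappa+\gamma)/(2s+\gamma)}$. This covers points, paths, hypersurfaces and regular fractals. Lebesgue measure gives $t_n\asymp n^{-2(s-1)/(2s+d)}$.

Let $\psi$ be the logistic function. Let $\Theta_n$ consist of the networks
$$g(x)=b_0+\sum_{k=1}^{K_n}b_k\psi(a_{0,k}+a_k^\top x)$$
with $\|g\|\le B'$. No other bound is placed on the parameters.

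**Proposition 1 (Width of the sieve).** *There are constants $B'$ and $C$ such that, if $K_n\ge Cn^{d/(2s)}$, every $f\in\Theta$ is within $L^2(dx)$-distance $n^{-1/2}$ of a member of $\Theta_n$.*

Fix such a sieve. The maximal dyadic cubes that are not $t_n$-heavy form a finite partition $\mathcal Q$ of $\mathcal X$. Set $w=h_Q^{-2s}$ on each $Q\in\mathcal Q$. The estimator $f_n\in\Theta_n$ is any measurable choice that minimizes
$$\frac1n\sum_{i=1}^nw(X_i)\,\bigl(Y_i-g(X_i)\bigr)^2$$
to within an additive error of $1$. For Lebesgue $\mu$ the function $w$ is constant, and $f_n$ is an ordinary least squares fit.

### 3.2 Arbitrary Regions

Let $\mathcal B$ be the family of all Borel subsets of $\mathcal X$.

**Theorem 2 (Detection boundary for arbitrary regions).** *Uniformly over all probability measures $\mu$,*
$$\rho_n(\Theta,\mathcal B)\asymp t_n(\mu).$$
*Moreover, for a suitable constant $C_1$, consider the rule that rejects $H_S$ when $\lambda(f_n;S)>C_1t_n$. For each $f_0\in\Theta$, with probability at least $1-\min(\alpha,\beta)$, it rejects no true hypothesis and rejects every $H_S$ with $\lambda(f_0;S)>4C_1t_n$.*

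An estimator of $\partial_jf_0$ whose squared $L^2(\mu)$ error is at most $\rho$, with probability $1-\min(\alpha,\beta)$, yields $\rho_n\le4\rho$ by the triangle inequality. The proof shows that $\partial_jf_n$ has error at most $C_1t_n$. The post hoc boundary and the minimax estimation error therefore have the same order.

### 3.3 Regions on a Grid

For the remaining results, $\mu$ is Lebesgue measure. They also hold for $\mu=P$, which defines the same hypotheses and comparable influences.

Divide $\mathcal X$ into $L$ equal dyadic cubes, called *cells*, and let $\mathcal S_L$ be the family of their unions. Put $L_n=(n\log n)^{d/(2s+d)}$.

**Theorem 3 (Detection boundary on a grid).** *Uniformly in $L$,*
$$\rho_n(\Theta,\mathcal S_L)\asymp\begin{cases}\Bigl(n\sqrt{\log(eL)/L}\Bigr)^{-4(s-1)/(4s+d)},&1\le L\le L_n/\log n,\\[4pt](n\log n)^{-2(s-1)/(2s+d)},&L_n/\log n\le L\le L_n,\\[4pt]n^{-2(s-1)/(2s+d)},&L\ge L_n(\log n)^d.\end{cases}\tag{3}$$

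In the window $L_n<L<L_n(\log n)^d$, monotonicity places the boundary between the last two lines. We do not determine it there.

### 3.4 Bounded Derivatives

Let $\Theta_\infty=\{f\in C^s:\max_{|\nu|\le s}\sup|\nabla^\nu f|\le B\}$. The minimax rate for estimating $\partial_jf$ in squared $L^2$ norm over this class is again $n^{-2(s-1)/(2s+d)}$ (Stone, 1982). The post hoc boundary is smaller.

**Theorem 4 (Detection boundary for the Hölder class).** *For $L\le L_n/\log n$, the boundary $\rho_n(\Theta_\infty,\mathcal S_L)$ is given by the first line of (3). For all larger $L$,*
$$\rho_n(\Theta_\infty,\mathcal S_L)\asymp\rho_n(\Theta_\infty,\mathcal B)\asymp(n\log n)^{-2(s-1)/(2s+d)}.$$

The classes differ because a Sobolev function can contain steep staircases on a small fraction of the domain. A staircase resembles a linear trend although its derivative vanishes at most points. The proof of Theorem 2 shows that rare staircases can account for the data produced by a true trend.

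## 4. Computing the Tests

The tests for the first two lines of (3) and for Theorem 4 share one form. We compute a nonnegative function $E(x)$ from the data and, for a constant $M$,
$$\text{reject }H_S\quad\text{if}\quad\int_SE(x)\,dx>M.\tag{4}$$
These tests use local polynomial fits rather than a network. They require no search over regions.

Throughout, "polynomial" means a polynomial of degree less than $s$ unless another degree is specified, and $D$ is the dimension of that space. Let $h_*$ be the power of two in $[n^{-1/(2s)}/2,\,n^{-1/(2s)})$, and set
$$J=\log(eL),\qquad h_1=\bigl(n\sqrt{J/L}\bigr)^{-2/(4s+d)},\qquad h_2=(n\log n)^{-1/(2s+d)}.$$
Below, $c_0$ is a sufficiently small constant.

### 4.1 Tests on a Grid

Let $Q$ be a dyadic cube of side $h\ge h_*$. Cut it into *columns*, each a stack of dyadic cubes of side $h_*$ along the $j$th axis. Identify functions on $Q$ with their vectors of values at the sample points in $Q$.

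Let $\mathcal W_Q$ be the space of functions that agree on each column with a polynomial not involving $x_j$. Let $\mathcal V_Q$ be the orthogonal complement of $\mathcal W_Q$ in the span of $\mathcal W_Q$ and all polynomials on $Q$. Its dimension is at most $D$.

Let $Z_Q$ be the coordinate vector of the projection of $(Y_i/\sigma)_{X_i\in Q}$ in an orthonormal basis of $\mathcal V_Q$. Given the design, the vectors $Z_Q\sim N(\vartheta_Q,I)$ are independent.

*Coarse grids, $L\le L_n/\log n$.* Take $h\in[h_1,2h_1)$, so that each cell contains $m=h^{-d}/L$ cubes. Let $\tau=c_0\sqrt{J/m}$. On a cell $R$, with $D_R=\sum_{Q\subset R}\dim\mathcal V_Q$, put
$$E=(1-2\tau)^{D_R/2}\exp\Bigl(\tau\sum_{Q\subset R}|Z_Q|^2\Bigr).\tag{5}$$

*Finer grids, $L\le L_n$.* Take $h\in(h_2/2,h_2]$, $N=h^{-d}$ and $\tau^2=c_0\log N$. On $Q$, put
$$E=\prod_k e^{-\tau^2/2}\cosh(\tau Z_{Q,k}).\tag{6}$$

### 4.2 A Test for All Regions under Bounded Derivatives

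Take $h\in(h_2/2,h_2]$ and fit a polynomial by least squares on each dyadic cube of side $h$. Let $\hat g(x)$ be the $j$th partial derivative of the fit, and $v(x)$ its variance given the design. With $\tau=c_0h^{1-s}$, put
$$E(x)=e^{-\tau^2v(x)/2}\cosh\bigl(\tau\hat g(x)\bigr).\tag{7}$$
In effect, a hyperbolic cosine replaces the square in the gradient statistic.

## 5. Conclusion

Over a Sobolev ball, testing a variable on a region chosen from the data is as hard as estimating its partial derivative. This holds for every weight measure, and the gradient statistic of a single network attains the boundary. Restricting the regions to a grid, or bounding the derivatives, lowers the boundary by the amounts in Theorems 3 and 4. Our critical values are conservative. Exact constants, adaptation to unknown smoothness, and the logarithmic window in Theorem 3 remain open.

## Appendix A. Proofs

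We use the following form of the Bramble–Hilbert lemma and the Sobolev embedding (Brenner and Scott, 2008, Chapter 4). If $Q$ has side $h\le1$ and $f\in H^s(Q)$ with $s>d/2+1$, there is a polynomial $p$ such that
$$\sup_Q|f-p|^2+h^2\sup_Q|\partial_j(f-p)|^2\le Ch^{2s-d}\|f\|_Q^2.\tag{8}$$

We also need three lemmas. Write $\delta=(1-\alpha-\beta)/5$ and
$$\langle u,v\rangle=\sigma^{-2}\sum_iu(X_i)v(X_i),\qquad\Lambda(g)=\exp\bigl(\langle Y,g\rangle-\tfrac12\langle g,g\rangle\bigr),$$
where $\langle Y,g\rangle=\sigma^{-2}\sum_iY_ig(X_i)$. Thus $\Lambda(g)=d\mathbb P_g/d\mathbb P_0$.

**Lemma 5 (Regular designs).** *There is an event $\mathcal E$, determined by the design and of probability tending to one, on which*
$$cn\int_Qp^2\le\sum_{X_i\in Q}p(X_i)^2\le Cn\int_Qp^2$$
*for all polynomials $p$ and all dyadic cubes with $h_Q\ge h_*$. In particular, such a cube contains at most $Cnh_Q^d$ sample points.*

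*Proof.* An orthonormal basis of the polynomials in $L^2(Q,P)$ is bounded on $Q$ by $Ch_Q^{-d/2}$. Products of two basis functions therefore have size and variance at most $Ch_Q^{-d}$. By Bernstein's inequality, each entry of the empirical Gram matrix is within $1/(2D)$ of its mean, except with probability $2\exp(-cnh_Q^d)$. There are at most $Cn$ cubes, and $nh_*^d\ge cn^{1-d/(2s)}$. A union bound completes the proof. ∎

**Lemma 6 (Disjoint posterior draws).** *Let $(\zeta_Q,f_Q)_{Q\in\mathcal G}$ be finitely many independent discrete random pairs, with $\zeta_Q\in\{0,1\}$ and $f_Q$ a smooth function. Assume that*

1. *the $f_Q$ vanish outside disjoint deterministic sets;*
2. *there are deterministic regions $S_Q$, all of whose unions lie in $\mathcal S$, such that $f=\sum_Q f_Q$ satisfies $\partial_jf=0$ on $S_Q$ whenever $\zeta_Q=0$.*

*Draw the data from $\mathbb P_f$. Put $S=\bigcup_{\zeta_Q=1}S_Q$ and $q_Q=\mathbb P(\zeta_Q=1\mid\text{data})$. If each of the events*
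$$\{f\notin\mathcal F\},\qquad\{\lambda(f;S)<\rho\},\qquad\{\max_Qq_Q>1/2\}$$
*has probability at most $\delta$, then $\rho_n(\mathcal F,\mathcal S)\ge\rho$.*

*Proof.* By the first assumption, $\Lambda(f)=\prod_Q\Lambda(f_Q)$. Hence the $\zeta_Q$ are independent given the data.

On the event $\{\max_Q q_Q\le1/2\}$, define $\zeta'$ using fresh independent randomness for each $Q$. If $\zeta_Q=1$, set $\zeta'_Q=0$. If $\zeta_Q=0$, set $\zeta'_Q=1$ with probability $q_Q/(1-q_Q)\le1$. Off this event, set $\zeta'=\zeta$.

Given the data, the $\zeta'_Q$ are again independent with means $q_Q$. So $S'=\bigcup_{\zeta'_Q=1}S_Q$ has the same joint law with the data as $S$. On $\{\max_Q q_Q\le1/2\}$, the hypothesis $H_{S'}$ is true for $f$. Every valid procedure therefore satisfies
$$\mathbb P(\varphi_S=1)=\mathbb P(\varphi_{S'}=1)\le\alpha+2\delta.$$
Condition (1) would give $\mathbb P(\varphi_S=1)\ge1-\beta-2\delta=\alpha+3\delta$, a contradiction. ∎

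**Lemma 7 (Power of the integrated test).** *Divide $\mathcal X$ into $N$ cubes of equal volume. Let $V(x)>0$ be a measurable random field, independent across cubes, with*
$$\mathbb EV(x)\ge\tfrac12,\qquad\mathbb EV(x)^2\le3N^{1/4},\qquad\mathbb EV(x)^{-1}\le3N^{1/4}.$$
*Suppose that $E(x)\ge c\,e^{\sqrt{b(x)}}\,V(x)$ for a deterministic integrable function $b\ge0$. For each $M$ there is $A=A(M,c,\beta)$ such that $\int_Sb\ge A$ implies $\mathbb P(\int_SE>M)\ge1-\beta/2$.*

*Proof.* Let $I=\int_Sb$ and $\eta=\beta/96$. Split $S$ into $S_1=S\cap\{b\le N^{1/4}\}$ and $S_2=S\setminus S_1$. Put $V'=V$ on $S_1$ and $V'=1\{V\ge\eta/N\}$ on $S_2$. Since $ce^{\sqrt b}\ge c'\max(b,b^5)$, we have $E\ge c'\eta\,bV'$ on $S$.

The integral $\int_{S_1}bV$ has mean at least $\frac12\int_{S_1}b$. Its variance is at most
$$3N^{1/4}\sum_Q\Bigl(\int_{S_1\cap Q}b\Bigr)^2\le3N^{-1/2}I\le3I.$$
It falls more than $I/8$ below its mean with probability at most $192/I$.

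Markov's inequality gives $\mathbb P(V(x)<\eta/N)\le3\eta$. Hence $\int_{S_2}b(1-V')>I/8$ with probability at most $24\eta=\beta/4$.

Outside these two events, $\int_SE\ge c'\eta I/4$. It remains to take $A$ large. ∎

A lognormal variable $V$ with mean one and $\operatorname{Var}(\log V)\le\frac14\log N$ meets the moment conditions, because $\mathbb EV^2=\mathbb EV^{-1}=\exp\operatorname{Var}(\log V)$.

### Proof of Proposition 1

Extend $f$ to a function supported in $[-1/2,3/2]^d$ with $H^s$ norm at most $CB$. Substitute $x_i=1/2+2\cos\theta_i$, which is a local diffeomorphism near the support. The result is periodic, even in each variable, and has $H^s$ norm at most $CB$.

Truncate its cosine series at degree $k_n$ in each variable. This gives a polynomial $p$ in $x$, of degree at most $k_n$ in each variable, with $\|p\|\le CB$ and $\|f-p\|_{L^2}\le CBk_n^{-s}$. Choose $k_n\asymp n^{1/(2s)}$ so that the error is at most $n^{-1/2}/2$.

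Since $\psi$ is analytic and not a polynomial, there is a point $a_0$ at which none of its derivatives vanishes. Take the divided difference of multi-order $\nu$ and step $\eta$ of $a\mapsto\psi(a_0+a^\top x)$ at $a=0$. As $\eta\to0$, it converges in $C^s$ to $\psi^{(|\nu|)}(a_0)x^\nu$. Thus $p$ is a $C^s$ limit of networks with the $(k_n+1)^d$ units $a\in\eta\{0,\dots,k_n\}^d$. ∎

### Proof of Theorem 2

**Upper bound.** Each $Q\in\mathcal Q$ is either $\mathcal X$ or a child of a $t_n$-heavy cube. By (2),
$$\mu(Q)h_Q^\kappa\le t_n,\qquad h_Q\ge h_*,\qquad\sum_{Q\in\mathcal Q}h_Q^{-2s}\le Cn.\tag{9}$$
Define the Hilbert norms
$$[u]_Q^2=\frac{h_Q^{-2s}}n\sum_{X_i\in Q}u(X_i)^2+\|u\|_Q^2,\qquad[u]^2=\sum_{Q\in\mathcal Q}[u]_Q^2.$$

Work on $\mathcal E$. Equivalence of norms on polynomials and Lemma 5 give
$$\sup_Q|p|^2+h_Q^2\sup_Q|\partial_jp|^2\le \frac{C}{nh_Q^d}\sum_{X_i\in Q}p(X_i)^2.$$
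Applying this to the polynomial that approximates $u$ in (8), we obtain
$$\sup_Q|u|^2+h_Q^2\sup_Q|\partial_ju|^2\le Ch_Q^{2s-d}[u]_Q^2.\tag{10}$$
Together with (9), this yields
$$\lambda(u;\mathcal X)\le C\sum_Q\mu(Q)h_Q^\kappa[u]_Q^2\le Ct_n[u]^2.\tag{11}$$

Let $\Xi_Q$ be the norm, dual to $[\cdot]_Q$, of the functional $u\mapsto n^{-1}h_Q^{-2s}\sum_{X_i\in Q}\epsilon_iu(X_i)$. By (10), each point evaluation has squared dual norm at most $Ch_Q^{2s-d}$. The errors are uncorrelated, so
$$\mathbb E(\Xi_Q^2\mid X_1,\dots,X_n)\le Cn^{-2}h_Q^{-4s}\cdot nh_Q^d\cdot h_Q^{2s-d}=Ch_Q^{-2s}/n.$$
By (9), $\Xi^2=\sum_Q\Xi_Q^2$ satisfies $\mathbb E(\Xi^2 1_{\mathcal E})\le C$.

Let $g_0\in\Theta_n$ approximate $f_0$ as in Proposition 1. Put $\Delta=f_n-f_0$ and $\Delta_0=g_0-f_0$. Both have Sobolev norm at most $B+B'$. Since $w\le Cn$, we also have $\mathbb E[\Delta_0]^2\le C$. Comparing the losses of $f_n$ and $g_0$ gives
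$$[\Delta]^2\le C+[\Delta_0]^2+2\Xi\bigl([\Delta]+[\Delta_0]\bigr).$$
Hence $[\Delta]^2\le C(1+\Xi^2+[\Delta_0]^2)$.

By (11), Markov's inequality and Lemma 5, we have $\lambda(\Delta;\mathcal X)\le C_1t_n$ with probability at least $1-\min(\alpha,\beta)$. On this event,
$$\bigl|\lambda(f_n;S)^{1/2}-\lambda(f_0;S)^{1/2}\bigr|\le(C_1t_n)^{1/2}\quad\text{for all }S.$$
This proves the second assertion of the theorem and the upper bound.

**Lower bound.** The proof has four steps.

*Step 1: separated cubes.* Let $t=t_n/2$, and let $\mathcal H$ be the set of $t$-heavy cubes of side at least $h_*$. Then $\sum_{\mathcal H}h_Q^{-2s}>n$. If $\mathcal H$ contains every heavy cube, this is (2). Otherwise $\mathcal H$ contains a cube of side $h_*$, whose term alone exceeds $n$.

Go through $\mathcal H$ in order of increasing side. Keep a cube if its closed concentric triple $3Q$ is disjoint from the triples already kept. A kept cube excludes at most $7^d$ cubes of each equal or larger side, and their terms decrease geometrically with the side. The kept family $\mathcal G$ therefore satisfies
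$$W=\sum_{Q\in\mathcal G}h_Q^{-2s}\ge cn.$$
Put $u_Q=h_Q^{-2s}/W$, so that $\sum_Q u_Q=1$.

Fix $\chi\in C_c^\infty((-1,2)^d)$ with $0\le\chi\le1$ and $\chi=1$ near $[0,1]^d$. For $Q\in\mathcal G$ with lower corner $x_Q$, write $y=(x-x_Q)/h_Q$. Let $a>0$ be a small constant. For a smooth function $G$ on $[-1,2]$, define
$$g_Q[G](x)=a\,(Wh_Q^d)^{-1/2}\,\chi(y)\,G(y_j).$$
Scaling gives the first bound below. Lemma 5 and $W\ge cn$ give the second, on $\mathcal E$:
$$\|g_Q[G]\|^2\le Ca^2u_Q\|G\|_{C^s}^2,\qquad\langle g_Q[G],g_Q[G]\rangle\le Ca^2\|G\|_\infty^2.\tag{12}$$
We take $a$ so small that the last bound is at most $\|G\|_\infty^2/25$.

Let $g_Q^\star=g_Q[\mathrm{id}]$, where $\mathrm{id}(y)=y$. Its $j$th derivative is constant on $Q$. Since $Q$ is heavy, this constant satisfies
$$\mu(Q)\,(\partial_jg_Q^\star)^2=a^2u_Q\,\mu(Q)h_Q^\kappa>a^2u_Qt.\tag{13}$$

Set $\Gamma=4\cdot256^s$. Define $\pi\in(0,1)$ by $\pi/(1-\pi)=1/(e\Gamma^2)$, and put $\eta=\delta\pi^2/4$.

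Suppose that some $u_Q\ge\eta$. For small $a$, (12) shows that $g_Q^\star\in\Theta$. It also shows that the total variation distance between $\mathbb P_{g_Q^\star}$ and $\mathbb P_0$ is at most $Ca+\mathbb P(\mathcal E^c)<1-\alpha-\beta$. So no level-$\alpha$ test of $H_Q$ has power $1-\beta$ at $g_Q^\star$, and (13) gives $\rho_n\ge a^2\eta t$. We may therefore assume that $\max_Qu_Q<\eta$.

*Step 2: staircases.* Let $K$ be the least integer with $16^K\ge64\log n$. Fix $Q\in\mathcal G$ and $1\le k\le K$. Group the intervals $[i16^{-k},(i+1)16^{-k})$, $i\in\mathbb Z$, by the residue of $i$ modulo $4^k$. The union $U_k$ of one of these groups satisfies
$$\mu\{x\in Q:y_j\in U_k\}\le4^{-k}\mu(Q).$$
Since $\sum_{k\ge1}4^{-k}=1/3$, the region
$$S_Q=\{x\in Q:y_j\notin U_1\cup\dots\cup U_K\}$$
has $\mu(S_Q)\ge\frac23\mu(Q)$.

Let $F_k$ be nondecreasing, with $F_k(0)=0$ and $F_k'=0$ off $U_k$. Let it rise by $4^{-k}$ across each interval of $U_k$, following a rescaled copy of one fixed smooth step. The set $U_k$ has period $4^{-k}$, so
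$$|F_k(y)-y|\le4^{-k},\qquad\|F_k\|_{C^s[-1,2]}\le C16^{ks}.$$

Put $F_0=0$ and $F_k=F_K$ for $k>K$. For $k\ge1$, let $G_k=2^k(F_k-F_{k-1})$. On $[-1,2]$,
$$\|G_k\|_\infty\le5,\qquad\|G_k\|_{C^s}^2\le C\Gamma^k,\qquad\sum_{k\ge1}2^{-k}G_k=F_K.$$
Write $g_{Q,k}=g_Q[G_k]$ and $r_Q=g_Q[\mathrm{id}-F_K]$. Then $\partial_jg_{Q,k}=0$ on $S_Q$ for every $k$, and
$$\sum_{k\ge1}2^{-k}g_{Q,k}=g_Q^\star-r_Q.\tag{14}$$
On $\mathcal E$, (12) gives
$$\langle g_{Q,k},g_{Q,k}\rangle\le1,\qquad\langle g_Q^\star,g_Q^\star\rangle\le1,\qquad\langle r_Q,r_Q\rangle\le16^{-K}.\tag{15}$$

*Step 3: the prior.* Independently for each $Q\in\mathcal G$, let $\zeta_Q=1$ with probability $\pi$. If $\zeta_Q=1$, set $f_Q=g_Q^\star$. If $\zeta_Q=0$, set $f_Q=g_{Q,k}$ with probability
$$\pi_k=(2\Gamma-1)(2\Gamma)^{-k},\qquad k\ge1.$$
The two numbered assumptions of Lemma 6 hold, because the triples $3Q$ are disjoint.

Since $\sum_k\pi_k\Gamma^k<\infty$, (12) gives $\mathbb E\|f\|^2\le Ca^2$. Thus $\mathbb P(f\notin\Theta)\le\delta$ for small $a$.

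By (13), $\lambda(f;S)\ge\frac23a^2t\sum_Qu_Q\zeta_Q$. The sum has mean $\pi$ and variance at most $\eta$. Chebyshev's inequality gives
$$\mathbb P\bigl(\lambda(f;S)<a^2\pi t/3\bigr)\le\delta.$$

*Step 4: the posterior.* Work on $\mathcal E$, and apply Jensen's inequality with the weights $2^{-k}$. Using (14), (15), the bound $2^k\pi_k\ge\Gamma^{-k}$, and $\sum_k k2^{-k}=2$, we get
$$\begin{aligned}\log\sum_k\pi_k\Lambda(g_{Q,k})&\ge\sum_k2^{-k}\bigl\{\log\Lambda(g_{Q,k})+\log(2^k\pi_k)\bigr\}\\&\ge\langle Y,g_Q^\star-r_Q\rangle-\tfrac12-2\log\Gamma.\end{aligned}$$
Since $\log\Lambda(g_Q^\star)\le\langle Y,g_Q^\star\rangle$, the posterior odds satisfy
$$\frac{q_Q}{1-q_Q}=\frac{\pi\,\Lambda(g_Q^\star)}{(1-\pi)\sum_k\pi_k\Lambda(g_{Q,k})}\le\exp\bigl(\langle Y,r_Q\rangle-\tfrac12\bigr).$$

Given $f$ and the design, $\langle Y,r_Q\rangle$ is normal. By (15), its mean $\langle f_Q,r_Q\rangle$ is at most $4^{-K}\le1/4$ and its variance is at most $16^{-K}$. It exceeds $1/2$ with probability at most $\exp(-16^K/32)\le n^{-2}$. As $|\mathcal G|\le h_*^{-d}\le Cn$,
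$$\mathbb P\bigl(\max_Qq_Q>1/2\bigr)\le\mathbb P(\mathcal E^c)+C/n\le\delta.$$
Lemma 6 now gives $\rho_n(\Theta,\mathcal B)\ge a^2\pi t_n/6$. ∎

### Proof of Theorem 3

**The third range.** The upper bound follows from Theorem 2. For Lebesgue measure, every $(t_n/2)$-heavy cube has side at least $cn^{-1/(2s+d)}$. The regions used in the preceding lower bound are therefore unions of dyadic cubes of side at least $cn^{-1/(2s+d)}/\log n$. They belong to $\mathcal S_L$ when $L\ge L_n(\log n)^d$, so that lower bound applies.

**Scales in the first range.** Let $L\le L_n/\log n$, and take $h$ and $m$ as in (5). We have
$$h_1^{2s+d/2}=\frac{\sqrt{L/J}}{n},\qquad h_2^{2s+d/2}=\frac{\sqrt{L_n}}{n\log n}.$$
The ratio $L/J$ is at least one and increases with $L$. Hence $h_*\le h\le Ch_2$, and $h\asymp h_2$ when $L\asymp L_n/\log n$. It follows that
$$m\ge c\log n\ge c'J,\qquad nh^{2s}\asymp L\sqrt{m/J},\qquad nh^{2s+d}\asymp(mJ)^{-1/2}.\tag{16}$$
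The first line of (3) has order $h^{2s-2}$.

**Lower bounds in the first two ranges.** It suffices to treat the first range. The second then follows by monotonicity from the largest admissible $L\le L_n/\log n$.

Fix a nonzero $\omega\in C_c^\infty((0,1)^d)$. For each dyadic cube $Q$ of side $h$, put
$$g_Q(x)=ah^s\omega\bigl((x-x_Q)/h\bigr).$$
Independently for each cell $R$, let $\zeta_R=1$ with probability $1/4$. Set $S_R=R$ and $f_R=\zeta_R\sum_{Q\subset R}\pm g_Q$, with independent fair signs. For small $a$, every realization of $f=\sum_R f_R$ lies in $\Theta\cap\Theta_\infty$. Moreover,
$$\lambda(f;S)=ca^2h^{2s-2}\,L^{-1}\sum_R\zeta_R.$$
There is a constant $L_0$, independent of $a$, such that $\mathbb P(\sum_R\zeta_R<L/8)\le\delta$ for $L\ge L_0$.

On $\mathcal E$, (16) gives $\theta_Q:=\langle g_Q,g_Q\rangle\le\bar\theta:=Ca^2(mJ)^{-1/2}$. Since $\cosh z\le e^{z^2/2}$,
$$\frac{q_R}{1-q_R}=\frac13\prod_{Q\subset R}e^{-\theta_Q/2}\cosh\langle Y,g_Q\rangle\le\frac13e^{T_R/2},\qquad T_R=\sum_{Q\subset R}\bigl(\langle Y,g_Q\rangle^2-\theta_Q\bigr).$$
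Given $f$ and the design, $\langle Y,g_Q\rangle=z_Q\theta_Q+\theta_Q^{1/2}\xi_Q$, where $z_Q\in\{0,\pm1\}$ and the $\xi_Q$ are independent standard normal variables. Thus
$$T_R=\sum z_Q^2\theta_Q^2+2\sum z_Q\theta_Q^{3/2}\xi_Q+\sum\theta_Q(\xi_Q^2-1).$$
The first term is at most $Ca^4$. The second is centered normal with variance at most $Ca^6/J$. By Bernstein's inequality and $m\ge cJ$, the third exceeds $1/2$ with probability at most
$$\exp\Bigl(-c\min\bigl\{(m\bar\theta^2)^{-1},\bar\theta^{-1}\bigr\}\Bigr)\le\exp(-c'J/a^2).$$

For small $a$, it follows that $\max_RT_R\le2$, except with conditional probability at most $2L\exp(-cJ/a^2)\le\delta/2$. All posterior odds are then at most $e/3<1$. For $L\ge L_0$, Lemmas 5 and 6 give $\rho_n\ge ch^{2s-2}$.

For $L<L_0$ we use Ingster's argument. Set every $\zeta_R=1$. Given a design in $\mathcal E$, the chi-square divergence of the sign mixture from $\mathbb P_0$ is
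$$\prod_Q\cosh\theta_Q-1\le\exp(Lm\bar\theta^2/2)-1\le\exp(CL_0a^4)-1.$$
For small $a$, no level-$\alpha$ test of $H_{\mathcal X}$ has power $1-\beta$ against this mixture. Again $\rho_n\ge ch^{2s-2}$.

**Two bounds on the local means.** From here on, condition on a design in $\mathcal E$. For a dyadic cube $Q$ of side $h\ge h_*$, we claim that
$$\partial_jf_0=0\text{ on }Q\quad\Longrightarrow\quad|\vartheta_Q|^2\le C\|f_0\|_Q^2,\tag{17}$$
and that, for every $f_0\in H^s$,
$$\lambda(f_0;Q)\le C\Bigl(\frac{|\vartheta_Q|^2}{nh^2}+h^{2s-2}\|f_0\|_Q^2\Bigr).\tag{18}$$

To prove (17), apply (8) on one cube $Q'$ of side $h_*$ in a column. Freeze $x_j$ in the resulting polynomial at a value it takes in $Q'$. Since $f_0$ does not depend on $x_j$, the same uniform error bound holds on the whole column. All cubes of the column have the same norm $\|f_0\|_{Q'}$, and each contains at most $Cnh_*^d$ points. Summing over columns, the squared Euclidean distance from $f_0$ to $\mathcal W_Q$ is at most $Cnh_*^{2s}\|f_0\|_Q^2\le C\|f_0\|_Q^2$. This gives (17).

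To prove (18), take $p$ from (8) on $Q$. For $u\in\mathcal W_Q$, the function $p-u$ is a polynomial on each cube of side $h_*$. By Lemma 5,
$$\sum_{X_i\in Q}(p-u)(X_i)^2\ge cn\int_Q(p-u)^2\ge c'nh^2\int_Q(\partial_jp)^2.$$
For the last inequality, consider the $L^2$ distance from $p$ to the functions not involving $x_j$, and the $L^2$ norm of $\partial_jp$. These are seminorms on a finite-dimensional space with the same kernel, so they are equivalent on the unit cube. Scaling supplies the factor $h^2$.

The projection of $p$ on $\mathcal V_Q$ thus has squared length at least $cnh^2\lambda(p;Q)$. By (8), the vector $f_0-p$ has squared length at most $Cnh^{2s}\|f_0\|_Q^2$, and $\lambda(f_0-p;Q)\le Ch^{2s-2}\|f_0\|_Q^2$. The triangle inequality gives (18).

Summing (18) shows that, for a union $S$ of cubes of side $h$ and all large $A$,
$$\lambda(f_0;S)\ge Ah^{2s-2}\quad\Longrightarrow\quad\sum_{Q\subset S}|\vartheta_Q|^2\ge cAnh^{2s}.\tag{19}$$

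**Upper bound in the first range.** Use (5). By (16), a small $c_0$ ensures $\tau\le1/8$ and $4\tau^2D_R\le J/4$. Write $\gamma_R=\sum_{Q\subset R}|\vartheta_Q|^2$. On the cell $R$, the mean of $E$ is $\exp\{\tau\gamma_R/(1-2\tau)\}$.

Let $S_0$ be the union of the cells on which $\partial_jf_0$ vanishes. By (17), $\mathbb E\int_{S_0}E\le C$. Every $S\in\mathcal S_L$ with $H_S$ true lies in $S_0$. By Markov's inequality and Lemma 5, rule (4) is valid with $M=2C/\alpha$.

For the power, rotate the coordinates in $R$ so that their mean lies on the first axis. With independent standard normal $\xi_k$,
$$\sum_{Q\subset R}|Z_Q|^2=(\sqrt{\gamma_R}+\xi_1)^2+\sum_{k=2}^{D_R}\xi_k^2\ \ge\ \frac{\gamma_R}2-\xi_1^2+\sum_{k=2}^{D_R}\xi_k^2.$$
Hence $E\ge e^bV\ge e^{-1/4}e^{\sqrt b}\,V$ on $R$, where
$$b=\frac{\tau\gamma_R}2,\qquad V=(1-2\tau)^{D_R/2}\exp\Bigl\{\tau\Bigl(\sum_{k\ge2}\xi_k^2-\xi_1^2\Bigr)\Bigr\}.$$
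The chi-square moment generating function gives
$$\mathbb EV=\Bigl(\frac{1-2\tau}{1+2\tau}\Bigr)^{1/2}\ge\frac12,\qquad\max\bigl(\mathbb EV^2,\mathbb EV^{-1}\bigr)\le2e^{4\tau^2D_R}\le3L^{1/4}.$$
If $\lambda(f_0;S)\ge Ah^{2s-2}$, then (19) and (16) give $\int_Sb\ge cA\tau nh^{2s}/L\ge c'A$. Lemma 7 with $N=L$, together with Lemma 5, proves (1) for a large constant $A$.

**Upper bound in the second range.** Use (6). Here $h\ge h_*$ and $N\ge L_n\ge L$, so each cell is a union of cubes of side $h$. On $Q$, the mean of $E$ is
$$\prod_k\cosh(\tau\vartheta_{Q,k})\le\exp(\tau^2|\vartheta_Q|^2/2).$$
Let $S_0$ be the union of the cubes on which $\partial_jf_0$ vanishes. By (17), $\sum_{Q\subset S_0}|\vartheta_Q|^2\le C$. The function $e^x-1$ is superadditive on $[0,\infty)$, so for small $c_0$,
$$\mathbb E\int_{S_0}E\le1+N^{-1}e^{C\tau^2/2}\le2.$$
Rule (4) is therefore valid with $M=4/\alpha$.

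Bound each hyperbolic cosine below by half the exponential whose sign is that of $\vartheta_{Q,k}$. This gives $E\ge2^{-D}e^{\sqrt b}\,V$ on $Q$, with $b=\tau^2|\vartheta_Q|^2$. Here $V$ is lognormal with mean one and $\operatorname{Var}(\log V)\le D\tau^2\le\frac14\log N$.

If $\lambda(f_0;S)\ge Ah^{2s-2}$, then (19) gives
$$\int_Sb\ge cA\,nh^{2s+d}\log N\ge c'A.$$
Lemmas 5 and 7 complete the proof. ∎

### Proof of Theorem 4

The priors used for the first two ranges of Theorem 3 are supported on $\Theta_\infty$. With monotonicity in $\mathcal S$, they give all the lower bounds. The class $\Theta_\infty$ lies in a Sobolev ball of radius $CB$, so the upper bound for $L\le L_n/\log n$ also carries over. It remains to bound $\rho_n(\Theta_\infty,\mathcal B)$ from above.

Use (7), put $N=h^{-d}$, and condition on a design in $\mathcal E$. The variable $\hat g(x)$ is normal with some mean $\bar g(x)$ and variance $v(x)$. On each cube, $f_0$ is uniformly within $Ch^s$ of its Taylor polynomial, and their $j$th derivatives differ by at most $Ch^{s-1}$. Least squares reproduces polynomials, so Lemma 5 gives
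$$|\bar g(x)-\partial_jf_0(x)|\le Ch^{s-1},\qquad v(x)\le\frac C{nh^{d+2}}\le Ch^{2s-2}\log N.$$
For small $c_0$, it follows that $\tau|\bar g-\partial_jf_0|\le1$ and $\tau^2v\le\frac14\log N$.

We have $\mathbb EE(x)=\cosh(\tau\bar g(x))$, which is less than $2$ on $S_0=\{\partial_jf_0=0\}$. Every Borel set $S$ with $H_S$ true lies in $S_0$ up to a null set. Hence rule (4) is valid with $M=4/\alpha$.

Finally, $E\ge\frac12e^{\sqrt b}\,V$ with $b=\tau^2\bar g^2$. Here $V(x)$ is lognormal with mean one and $\operatorname{Var}(\log V(x))=\tau^2v(x)$, and $V$ is independent across cubes. The bias bound gives
$$\int_Sb\ge\tfrac12\tau^2\lambda(f_0;S)-1.$$
By Lemmas 5 and 7, condition (1) holds with $\rho=C\tau^{-2}\asymp(n\log n)^{-2(s-1)/(2s+d)}$. ∎
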